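# Tight High-Accuracy Complexity of Constant-Parameter Decentralized STORM Descent Ascent with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

CE-DSGDAR (Zhang et al., 2026a) is a compressed decentralized method for stochastic nonconvex-strongly-concave minimax problems. With $K$ workers and an initial batch of size $B=1/\epsilon$, it is known to bring the squared primal gradient, averaged over all iterates, to $O(\epsilon^2)$ in $O(\kappa^4/(K\delta^3(1-\lambda)^4\epsilon^3))$ iterations. We determine how far this guarantee can be improved. For sufficiently small $\epsilon$ and $B=\Omega(1/\epsilon)$, the best constant hyperparameters give the worst-case complexity

$$\Theta\Big(\frac{\kappa^{11/4}}{K\epsilon^3}+\frac{\kappa^4}{K^2B\epsilon^4}\Big)$$

when the smoothness constant, noise level, initial primal gap, initial primal gradient and initial dual distance are of unit size. Hence the compression factor $\delta$ and the spectral gap $1-\lambda$ disappear at high accuracy. In contrast, $\kappa^4$ is unavoidable for $B=1/\epsilon$ and fixed $K$. A larger initial batch lowers the exponent to $11/4$ and no further. This limiting exponent becomes $3$ if the initial gradient is unrestricted, and $5/2$ with a dual warm start. The lower bound holds for every graph and every compressor.

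## 1. Introduction

Robust training and AUC maximization on distributed data lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\tag{1}$$

where worker $k$ can only sample gradients of $f^{(k)}$ and exchange messages with its neighbors. We consider smooth losses that are strongly concave in $y$, with condition number $\kappa$, and write $F(x)=\max_y f(x,y)$.

Zhang et al. (2026a) proposed CE-DSGDAR for this problem. It combines the STORM estimator, gradient tracking and error feedback. Their goal is

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\epsilon^2,\tag{2}$$

where $\bar x_t$ is the average of the local primal variables. Their Theorem 4.4 reaches this goal, up to a constant, with an initial batch $B=1/\epsilon$ and

$$T=O\Big(\frac{\kappa^4}{K\delta^3(1-\lambda)^4\epsilon^3}\Big).\tag{3}$$

They attribute the fourth power of the spectral gap to compression. The fourth power of $\kappa$ looks like the looser part of the bound, since several uncompressed methods achieve $\kappa^3$. We show that at high accuracy the situation is reversed: the network and compression factors can be removed, while $\kappa^4$ is sharp for their initial batch and fixed $K$. Two difficulties arise.

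1) **Challenges in the Lower Bound.** The known oracle lower bound scales as $\kappa^{3/2}$, so it cannot explain (3). We must exclude every choice of the nine hyperparameters, with no control over what the compressor does to the local iterates.

2) **Challenges in the Upper Bound.** The usual argument for tracking the maximizer needs a dual stepsize at least $\kappa^2$ times the primal one. Matching our lower bound requires a ratio as small as $\kappa^{3/2}$, at which the iterates can oscillate.

Our contributions concern criterion (2), constant hyperparameters, $B=\Omega(1/\epsilon)$ and sufficiently small $\epsilon$.

- We prove a lower bound for every tuning of CE-DSGDAR. It also covers any other constant-parameter STORM descent ascent method whose communication preserves averages. The hard objective is a convex-concave quadratic in four variables, shared by all workers.
- We match this bound up to an absolute constant without changing the algorithm. The upper bound allows heterogeneous data, any connected graph and any contractive compressor.
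- The resulting formula shows how the initial batch and the initial point determine the exponent of $\kappa$. Each of $4$, $3$, $11/4$ and $5/2$ is exact in a natural regime.

## 2. Related Works

### 2.1. Stochastic Minimax Optimization Algorithms

Lin et al. (2020) analyzed descent ascent with stepsize ratio $\Theta(\kappa^2)$. Li et al. (2022) showed that ratio $\Theta(\kappa)$ suffices locally and gave nearly matching local lower bounds. Variance reduction yields $O(\kappa^3\epsilon^{-3})$ samples with nested loops (Luo et al., 2020). Huang et al. (2022) obtained $\tilde O(\kappa^{4.5}\epsilon^{-3})$ with the STORM estimator of Cutkosky & Orabona (2019).

Recently, Zhang et al. (2026b) proved an $\Omega(\kappa^{3/2}\epsilon^{-3})$ lower bound for zero-respecting algorithms. A damped extragradient method attains this order for Moreau-envelope stationarity (Zhang et al., 2026c). Our lower bound is larger by at least a factor $\kappa$, but it is specific to one family of methods and to criterion (2).

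### 2.2. Decentralized Minimax Optimization Algorithms

Xian et al. (2021) combined STORM with gradient tracking and stated an $O(\kappa^3\epsilon^{-3})$ rate. Mancino-Ball et al. (2023) pointed out a gap in that proof and obtained the same order with a different method. Cai et al. (2026) obtained $O(\kappa^3/(K\epsilon^3)+\kappa^2/((1-\lambda)^2\epsilon^2))$ with exact diffusion and momentum. These methods do not compress. For plain STORM descent ascent we know of no earlier $\epsilon^{-3}$ bound with exponent below $3$, and of no matching lower bound, even on one machine.

### 2.3. Communication-Efficient Decentralized Optimization Algorithms

The compressed gossip step is due to Koloskova et al. (2019). Zhao et al. (2022) and Yau & Wai (2023) combined it with gradient tracking. For minimization, leading terms independent of the network (Xin et al., 2021) and also of the compressor (Islamov et al., 2024) are known. Our upper bound extends this behavior to CE-DSGDAR. The main new content is the exact dependence on $\kappa$, $B$ and the initial point.

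## 3. Decentralized Minimax Algorithm with Compressed Communication

### 3.1. Problem Setup

We use the communication model of Zhang et al. (2026a).

**Assumption 3.1.** Each compressor $\mathcal C$ is measurable and satisfies $\|x-\mathcal C(x)\|^2\le(1-\delta)\|x\|^2$ for all $x$, where $\delta\in(0,1]$.

**Assumption 3.2.** The mixing matrix $W\in\mathbb R_+^{K\times K}$ is symmetric and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ have modulus at most $\lambda<1$.

### 3.2. Algorithm

All workers start at $z_0=(x_0,y_0)$. Worker $k$ sets $g_0^{(k)}$ and $h_0^{(k)}$ to the averages of $B$ stochastic gradients in $x$ and in $y$. It then updates

$$g_{t+1}^{(k)}=(1-\beta_x)\big(g_t^{(k)}-\nabla_xf^{(k)}(z_t^{(k)};\xi_{t+1}^{(k)})\big)+\nabla_xf^{(k)}(z_{t+1}^{(k)};\xi_{t+1}^{(k)}),\tag{4}$$

and likewise $h_{t+1}^{(k)}$ with $\nabla_y$ and $\beta_y$. The stepsizes and momentum parameters are

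$$\eta_x=\gamma_x\eta,\qquad \eta_y=\gamma_y\eta,\qquad \beta_x=\rho_x\eta^2,\qquad\beta_y=\rho_y\eta^2 .$$

Four matrices, each with one column per worker, are communicated. A matrix $A$ with input $N_t$ and balance coefficient $a$ evolves as

$$\tilde A_{t+1}=A_t+N_t,\qquad \hat A_{t+1}=\hat A_t+\mathcal C(\tilde A_{t+1}-\hat A_t),\qquad A_{t+1}=\tilde A_{t+1}+a\hat A_{t+1}(W-I),\tag{5}$$

where $\mathcal C$ acts on columns.

**Algorithm 1 (CE-DSGDAR; Zhang et al., 2026a).** In each iteration, update $X$ and $Y$ by (5), then the estimators by (4), then $U$ and $V$ by (5), as follows.

| Matrix | Column $k$ of $N_t$ | Coefficient $a$ | Column $k$ of $A_0$ | $\hat A_0$ |
|---|---|---|---|---|
| $X$ | $-\eta_xu_t^{(k)}$ | $\alpha_x\eta$ | $x_0$ | $X_0$ |
| $Y$ | $\eta_yv_t^{(k)}$ | $\alpha_y\eta$ | $y_0$ | $Y_0$ |
| $U$ | $g_{t+1}^{(k)}-g_t^{(k)}$ | $\alpha_u$ | $g_0^{(k)}$ | $0$ |
| $V$ | $h_{t+1}^{(k)}-h_t^{(k)}$ | $\alpha_v$ | $h_0^{(k)}$ | $0$ |

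**Discussion.** Since $(W-I)\mathbf 1=0$, the averages over workers satisfy $\bar u_t=\bar g_t$, $\bar v_t=\bar h_t$ and

$$\bar x_{t+1}=\bar x_t-\eta_x\bar g_t,\qquad \bar y_{t+1}=\bar y_t+\eta_y\bar h_t.\tag{6}$$

We call a method *mean-preserving* if it uses the above initialization of $z,g,h$, obeys (4) and (6) with constants $\eta_x,\eta_y>0$ and $\beta_x,\beta_y\in(0,1]$, and chooses all points $z_{t+1}^{(k)}$ before drawing the samples $\xi_{t+1}^{(k)}$. Algorithm 1 is mean-preserving for all balance coefficients. So is single-machine STORM descent ascent with constant parameters.

## 4. Convergence Analysis

### 4.1. Assumption

Stochastic gradients are unbiased, and samples are independent across workers and iterations. We scale $f$ so that its smoothness constant is $1$. The first three assumptions are then those of Zhang et al. (2026a).

**Assumption 4.1.** For all $k,z,z'$, we have $\mathbb E\|\nabla_xf^{(k)}(z;\xi)-\nabla_xf^{(k)}(z';\xi)\|^2\le\|z-z'\|^2$, and the same holds for $\nabla_y$.

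**Assumption 4.2.** The stochastic gradients in $x$ and in $y$ each have variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 4.3.** Each $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave, where $\mu=1/\kappa$.

Under these assumptions the maximizer $y^*(x)$ is $\kappa$-Lipschitz, and $\nabla F(x)=\nabla_xf(x,y^*(x))$ is $2\kappa$-Lipschitz (Lin et al., 2020). The last assumption names the initial quantities that (3) suppresses.

**Assumption 4.4.** The initial point satisfies

$$F(x_0)-\inf F\le\Delta,\qquad\|\nabla F(x_0)\|\le G,\qquad\|y_0-y^*(x_0)\|\le D,$$

and $\frac1K\sum_k\|\nabla f^{(k)}(z_0)-\nabla f(z_0)\|^2\le\zeta^2$.

We work in the parameter range

$$\kappa\ge2,\qquad 0<D^2\le\Delta\le G^2\le4\kappa\Delta.\tag{7}$$

Smoothness always gives $\|\nabla F(x_0)\|^2\le4\kappa\Delta$, so the endpoint $G^2=4\kappa\Delta$ leaves the initial gradient unrestricted.

### 4.2. Convergence Rate

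Define

$$T_*=\frac{\kappa^2\sigma M}{K\epsilon^3}+\frac{\kappa^4\sigma^4}{K^2B\epsilon^4},\qquad M=\sqrt{\kappa\Delta G^2+\kappa^{3/2}\Delta^{1/2}GD^2}.\tag{8}$$

In both theorems, $b_0>0$ is arbitrary, and $\epsilon_0>0$ depends only on $(\kappa,\sigma,\Delta,G,D,\zeta,K,\delta,\lambda,b_0)$.

**Theorem 4.5 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let (7) hold, and let $d_x,d_y\ge2$, $\epsilon\le\epsilon_0$, $B\ge b_0/\epsilon$ and $T\le cT_*$. For every mean-preserving method, there is a problem satisfying Assumptions 4.1–4.4, with the same loss on all workers, on which (2) fails. In particular, this holds for Algorithm 1 with any constant hyperparameters, graph and compressors.*

**Theorem 4.6 (Upper bound).** *Let Assumptions 3.1–4.4 and (7) hold, and let $\epsilon\le\epsilon_0$ and $B\ge b_0/\epsilon$. Put $r=4\kappa^{3/2}G/\sqrt\Delta$ and $\Lambda=\kappa G^2+rD^2$. Run Algorithm 1 with $\eta=\epsilon$, with $\alpha_x=\alpha_y=\alpha_u=\alpha_v=\delta(1-\lambda)/24$, and with*

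$$\beta_x=\beta_y=\beta=\frac{K\epsilon^2}{256\kappa^2\sigma^2},\qquad \eta_x=\frac1{32\kappa}\sqrt{\frac{K\beta\Delta}{\Lambda}},\qquad\eta_y=r\eta_x.\tag{9}$$

*Then (2) holds for $T=\lceil2^{16}T_*\rceil$.*

The proofs are in Appendices B and C. Substituting into (8) gives the following consequence.

**Corollary 4.7.** *In the setting of these theorems, let $\sigma=\Delta=1$. The worst-case iteration complexity of Algorithm 1 with the best constant hyperparameters is*

$$\Theta\Big(\frac{\kappa^{q}}{K\epsilon^3}+\frac{\kappa^4}{K^2B\epsilon^4}\Big),$$

*with absolute implied constants and with $q$ as follows.*

| Initial point | Parameters | $q$ |
|---|---|---|
| Unrestricted primal gradient | $G^2=4\kappa$, $0<D\le1$ | $3$ |
| Bounded primal gradient | $G=D=1$ | $11/4$ |
| Bounded primal gradient and dual warm start | $G=1$, $0<D\le\kappa^{-1/4}$ | $5/2$ |

*Remark* 4.8. For $B=\lceil1/\epsilon\rceil$, the complexity is $\Theta((\kappa^q/K+\kappa^4/K^2)\epsilon^{-3})$. In particular, the single-machine rate $O(\kappa^4\epsilon^{-3})$ in Remark 4.5 of Zhang et al. (2026a) is exact for their batch size. To reach $O(\kappa^q/(K\epsilon^3))$, an initial batch of order $\kappa^{4-q}/(K\epsilon)$ is necessary and sufficient. Such a batch costs no communication and is negligible compared with $T$ as $\epsilon\to0$.

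*Remark* 4.9. Neither $\delta$ nor $\lambda$ appears in (8). They affect the threshold $\epsilon_0$, which we do not optimize. Thus the factor $\delta^{-3}(1-\lambda)^{-4}$ in (3) is not intrinsic at high accuracy. We make no claim about larger $\epsilon$.

### 4.3. Proof Sketch

An error in the dual gradient can appear in $\nabla F$ multiplied by $\kappa$, and STORM remembers each error for about $1/\beta$ iterations. Fresh noise therefore forces $\beta\lesssim K\epsilon^2/(\kappa^2\sigma^2)$. The error of the initial batch is remembered for equally long, which produces the second term of (8).

Every movement of the iterates also injects error, even a movement in another coordinate. This leads to the trade-off

$$T\epsilon^2\;\gtrsim\;\frac\Delta{\eta_x}+\frac{\kappa^3\eta_xG^2}{\eta_y^2}+\frac{\kappa^4\sigma^2}{K^2\epsilon^2}\big(\kappa\eta_xG^2+\eta_yD^2\big).$$

The three terms come from slow descent, primal-dual oscillation and movement. Minimizing over the stepsizes gives the first term of (8).

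For the upper bound, we control the dual movement directly through the energy $\eta_x\|\bar g_t\|^2+\eta_y\|\bar h_t\|^2$. This needs all workers to take nearly the same steps. The balance coefficients $\alpha_x\eta$ and $\alpha_y\eta$ introduced by Zhang et al. (2026a) provide that property.

## 5. Conclusions

For small $\epsilon$, $B=\Omega(1/\epsilon)$ and the range (7), formula (8) is the complexity of optimally tuned CE-DSGDAR up to an absolute constant. Improving on it under the same assumptions requires leaving the mean-preserving family or changing criterion (2). Our lower bound does not cover time-varying parameters, output rules that discard early iterates, or the stronger assumption that every sample loss is concave in $y$.

## References

- Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Cai, H., Alghunaim, S. A., and Sayed, A. H. Decentralized accelerated nonconvex minimax optimization via exact diffusion. *ICASSP*, 2026.
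- Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Huang, F., Gao, S., Pei, J., and Huang, H. Accelerated zeroth-order and first-order momentum methods from mini to minimax optimization. *JMLR*, 2022.
- Islamov, R., Gao, Y., and Stich, S. U. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
- Koloskova, A., Stich, S. U., and Jaggi, M. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.
- Li, H., Farnia, F., Das, S., and Jadbabaie, A. On convergence of gradient descent ascent: A tight local analysis. arXiv:2207.00957, 2022.
- Lin, T., Jin, C., and Jordan, M. I. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- Luo, L., Ye, H., Huang, Z., and Zhang, T. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS*, 2020.
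- Mancino-Ball, G., Khan, M., and Xu, Y. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113, 2023.
- Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 2017.
- Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- Rockafellar, R. T. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.* 18, 1970.
- Xian, W., Huang, F., Zhang, Y., and Huang, H. A faster decentralized algorithm for nonconvex minimax problems. *NeurIPS*, 2021.
- Xin, R., Khan, U. A., and Kar, S. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.
- Yau, C.-Y. and Wai, H.-T. DoCoM: Compressed decentralized optimization with near-optimal sample complexity. *TMLR*, 2023.
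- Zhang, Y., Shi, X., Qiu, M., Wang, Y., and Gao, H. On the convergence of decentralized stochastic minimax optimization algorithm with compressed communication. *ICML*, 2026a.
- Zhang, S., Wu, Q., and Yang, J. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026b.
- Zhang, H., Zhang, M., and Xu, Z. Single-loop stochastic projected damped extragradient methods for stochastic nonconvex–(strongly) concave minimax optimization. arXiv preprint, 2026c.
- Zhao, H., Li, B., Li, Z., Richtárik, P., and Chi, Y. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. *NeurIPS*, 2022.

## A. Terminology

Let $p_t^{(k)}=(g_t^{(k)},h_t^{(k)})$. Let $Z_t$ and $P_t$ have columns $z_t^{(k)}$ and $p_t^{(k)}$. For a matrix $A$ with column average $\bar a$, put $A^\perp=A-\bar a\mathbf 1^\top$ and

$$|A|^2=\tfrac1K\|A\|_F^2=\|\bar a\|^2+|A^\perp|^2 .$$

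For a sequence, put $\mathrm dA_t=A_{t+1}-A_t$ and $\|A\|_T^2=\sum_{t=0}^{T-1}\mathbb E|A_t|^2$. For sequences of vectors, the Euclidean norm replaces $|\cdot|$.

The symbol $\gtrsim$ hides absolute constants. The symbols $O_*$ and $\Omega_*$ hide constants that may depend on the parameters listed before Theorem 4.5, but not on $\epsilon$ or $B$. Note that $T_*=O_*(\epsilon^{-3})$, because $B\ge b_0/\epsilon$.

Define the estimation error $e_t^{(k)}=p_t^{(k)}-\nabla f^{(k)}(z_t^{(k)})$ and the noise $n^{(k)}(z;\xi)=\nabla f^{(k)}(z;\xi)-\nabla f^{(k)}(z)$. In a block with momentum parameter $\beta$, Eq. (4) gives

$$e_{t+1}^{(k)}=(1-\beta)e_t^{(k)}+m_{t+1}^{(k)},\qquad m_{t+1}^{(k)}=n^{(k)}(z_{t+1}^{(k)};\xi^{(k)}_{t+1})-(1-\beta)n^{(k)}(z_t^{(k)};\xi^{(k)}_{t+1}).\tag{10}$$

Set $m_0^{(k)}=e_0^{(k)}$. Given the past, the innovations $m_t^{(k)}$ have mean zero and are independent across workers. They are therefore orthogonal for distinct pairs $(t,k)$.

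## B. Lower Bound for Mean-Preserving Methods

### B.1. Useful Lemmas

Given $\eta_x$ and $T$, put $\ell=\min\{1/2,\,1/(2\eta_xT)\}$. Every worker uses the sample loss $f(x,y)+\phi(y;\xi)$ on $\mathbb R^2\times\mathbb R^2$, where

$$f(x,y)=\frac12x_1y_1-\frac\mu2y_1^2+\frac\ell2x_2^2-\frac14y_2^2,\qquad \phi(y;\xi)=\frac{\sigma^2}2\cos\Big(\frac{\langle w,y\rangle}\sigma+\vartheta\Big).\tag{11}$$

Here $\xi=(w,\vartheta)$, with $w\sim N(0,I_2)$ and an independent $\vartheta$ uniform on $[0,2\pi]$. Thus $\phi$ is a random Fourier feature (Rahimi & Recht, 2007) and has mean zero. The initial point is

$$x_0=(\mu G,\sqrt{\Delta/\ell}),\qquad y_0=(G/2,D).$$

In higher dimensions, start the extra coordinates at zero and add $-y_i^2/4$ for each extra dual coordinate. Their averages stay at zero, and we ignore them.

**Lemma B.1.** *This problem satisfies Assumptions 4.1–4.4. Moreover, for $\beta\in[0,1]$, $i\in\{1,2\}$ and $u=(y'-y)/\sigma$,*

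$$\mathbb E\big(\partial_i\phi(y';\xi)-(1-\beta)\partial_i\phi(y;\xi)\big)^2=\frac{\sigma^2}8\big(\beta^2+2(1-\beta)\chi_i(u)\big),\tag{12}$$

*where $\frac13\min\{1,\|u\|^2\}\le\chi_i(u)\le2\min\{1,\|u\|^2\}$.*

*Proof.* Averaging over $\vartheta$ gives (12) with

$$\chi_i(u)=\mathbb E\big[w_i^2(1-\cos\langle w,u\rangle)\big]=1-e^{-\|u\|^2/2}+u_i^2e^{-\|u\|^2/2}.$$

The bounds on $\chi_i$ follow from $\frac13\min\{1,s\}\le1-e^{-s/2}\le\min\{1,s/2\}$ and $se^{-s/2}\le\min\{1,s\}$.

Taking $\beta=1$ shows that the gradient variance is $\sigma^2/4$. Taking $\beta=0$ and using $\chi_1+\chi_2\le2\|u\|^2$ gives $\mathbb E\|\nabla\phi(y')-\nabla\phi(y)\|^2\le\frac12\|y'-y\|^2$. The squared Lipschitz constants of $\nabla_xf$ and $\nabla_yf$ are at most $1/4$ and $1/4+\mu^2\le1/2$. This proves Assumptions 4.1 and 4.2. Assumption 4.3 holds because $\mu\le1/2$.

Finally,

$$y^*(x)=(\kappa x_1/2,0),\qquad F(x)=\frac\kappa8x_1^2+\frac\ell2x_2^2 .$$

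By (7), $F(x_0)=G^2/(8\kappa)+\Delta/2\le\Delta$ and $\|\nabla F(x_0)\|^2=G^2/16+\ell\Delta\le G^2$. Also $\|y_0-y^*(x_0)\|=D$. ∎

On this problem the primal estimators are exact. We write $\beta=\beta_y$ and let $e_t,m_t$ refer to the dual block. Since $\nabla f$ is linear, (6) gives

$$\mathrm d\bar x_{1,t}=-\frac{\eta_x}2\bar y_{1,t},\qquad \mathrm d\bar y_{1,t}=\eta_y\Big(\frac{\bar x_{1,t}}2-\mu\bar y_{1,t}+\bar e_{1,t}\Big),\qquad \mathrm d\bar y_{2,t}=\eta_y\Big(-\frac{\bar y_{2,t}}2+\bar e_{2,t}\Big),\tag{13}$$

whatever the local iterates are. Put $\nu=\mu\eta_y$ and $\omega^2=\eta_x\eta_y/4$. Eliminating $\bar y_1$ yields

$$(\mathrm d^2+\nu\mathrm d+\omega^2)\bar x_{1,t}=-2\omega^2\bar e_{1,t}.$$

By (10) and linearity,

$$\bar x_{1,t}=\mathbb E\bar x_{1,t}+\sum_{j=0}^t\pi_{t-j}\,\bar m_{1,j},\tag{14}$$

where $\pi_0=\pi_1=0$ and $(\mathrm d^2+\nu\mathrm d+\omega^2)\pi_t=-2\omega^2(1-\beta)^t$. The next lemma bounds this response without assuming that the recursion is stable.

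**Lemma B.2.** *Let $S_n=\sum_{t=0}^n\pi_t^2$. For every integer $n\ge\max\{4,1/\omega,\nu/\omega^2\}$,*

$$S_n\ge\frac{\min\{n,1/\beta\}^2}{72^2\,n}.$$

*Proof.* Multiply the recursion for $\pi$ by $\binom{n-t}2$, sum over $0\le t\le n$, and sum by parts:

$$\sum_{t=2}^n\Big[1+\nu(n-t)+\omega^2\tbinom{n-t}2\Big]\pi_t=-2\omega^2\sum_{t=0}^n\tbinom{n-t}2(1-\beta)^t .$$

By Cauchy–Schwarz, the left side has modulus at most $3\omega^2n^2\sqrt{nS_n}$. For $t\le n/2$ we have $\binom{n-t}2\ge n^2/16$. Moreover,

$$\sum_{0\le t\le n/2}(1-\beta)^t\ge\frac{1-e^{-\beta n/2}}\beta\ge\frac13\min\{n,1/\beta\}.$$

Hence the right side has modulus at least $\omega^2n^2\min\{n,1/\beta\}/24$. ∎

**Lemma B.3.** *For $a,b>0$, consider*

$$x'=-\frac a2y_1,\qquad y_1'=b\Big(\frac x2-\mu y_1\Big),\qquad y_2'=-\frac b2y_2,$$

*started at $(x,y_1,y_2)=(\mu G,G/2,D)$. Then*

$$\int_0^\infty\|y'\|^2=\frac{\kappa aG^2}{32}+\frac{bD^2}4,\qquad \frac\Delta a+\kappa^2\int_0^\infty x^2\gtrsim\frac{\kappa^3aG^2}{b^2}.$$

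*Proof.* The $(x,y_1)$ block has negative trace and positive determinant, so the solution decays exponentially. Direct differentiation gives

$$\Big(\frac{x'^2}a+\frac{y_1'^2}b\Big)'=-2\mu y_1'^2,\qquad\Big((x'+\mu bx)^2+\frac{ab}4x^2\Big)'=-\frac{\mu ab^2}2x^2 .$$

Initially $x'=-aG/4$ and $y_1'=0$. The first identity gives $\int y_1'^2=\kappa aG^2/32$, and the explicit solution for $y_2$ gives $\int y_2'^2=bD^2/4$.

The second identity gives

$$\int_0^\infty x^2\ge\frac{2\kappa G^2}{ab^2}\Big(\frac a4-\mu^2b\Big)^2 .$$

If $b\le\kappa^2a/8$, this is at least $\kappa aG^2/(32b^2)$. Otherwise, $\kappa^3aG^2/b^2\le64G^2/(\kappa a)\le256\Delta/a$ by (7). ∎

### B.2. Proof of Theorem 4.5

Consider any sequence of mean-preserving runs on the problems (11) such that $\epsilon\to0$, $B\ge b_0/\epsilon$, $T\le T_*$ and (2) holds. We show that $T\ge c'T_*$ along a subsequence, for an absolute constant $c'\in(0,1]$. The theorem then follows by contradiction, with $c=c'/2$.

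All statements below hold for sufficiently small $\epsilon$. Here the starred constants may also depend on the chosen sequence. They do not enter $c'$. We use $T\epsilon^2=O_*(1/\epsilon)$ throughout.

**Step 1: The primal stepsize is not too small.** For $t<T$,

$$\bar x_{2,t}=(1-\eta_x\ell)^t\sqrt{\Delta/\ell}\ge\tfrac12\sqrt{\Delta/\ell}.$$

Thus (2) implies $\epsilon^2\ge\ell\Delta/4$. This excludes $\ell=1/2$, so

$$T\epsilon^2\ge\frac\Delta{8\eta_x},\qquad\text{and hence}\qquad\eta_x=\Omega_*(\epsilon).\tag{15}$$

The term $t=0$ in (2) also gives $T\ge G^2/(16\epsilon^2)$.

**Step 2: The dual stepsize is not too small.** Let $\mathsf x_t=\mathbb E\bar x_{1,t}$ and $\mathsf y_t=\mathbb E\bar y_{1,t}$. Since $\partial_1F=\kappa x_1/4$, Eq. (2) gives $\sum_{t<T}\mathsf x_t^2\le C_1/\epsilon$ with $C_1=O_*(1)$. We claim that, for $1\le n<T$,

$$\eta_yn\le1\ \text{ and }\ \eta_y^2n\le\frac{G^2\epsilon}{16C_1}\quad\Longrightarrow\quad\eta_x^2n^3=O_*(1/\epsilon).\tag{16}$$

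Indeed, under these conditions (13) gives, for $t\le n$,

$$\mathsf y_t\ge(1-\mu\eta_y)^t\frac G2-\frac{\eta_y}2\sqrt{nC_1/\epsilon}\ge\frac G8 .$$

So $\mathsf x_t$ decreases by at least $\eta_xG/16$ in each of the first $n$ steps. Therefore

$$\sum_{t=0}^n\mathsf x_t^2\ge\frac1{n+1}\sum_{0\le s<t\le n}(\mathsf x_s-\mathsf x_t)^2\ge\Big(\frac{\eta_xG}{16}\Big)^2\frac{n^3}{12},$$

which proves (16).

Suppose $\eta_y/\epsilon\to0$ along a subsequence. Then (16) applies to $n=\lceil N/\epsilon\rceil$ for every fixed $N$. With (15), it gives $N^3=O_*(1)$ for every $N$, which is impossible. Hence $\eta_y=\Omega_*(\epsilon)$.

**Step 3: Errors persist.** Put

$$T'=\Big\lfloor\frac{T-1}2\Big\rfloor,\qquad\Upsilon=\sum_{j=0}^{T'}\mathbb E\bar m_{1,j}^2,\qquad\mathcal Q=\sum_{t<T'}\|\mathrm d\bar y_t\|^2,\qquad\Sigma=\frac{\kappa^2\sigma^2}{K\epsilon^2}.$$

By (14) and orthogonality,

$$T\epsilon^2\ge\frac{\kappa^2}{16}S_{T'}\Upsilon.\tag{17}$$

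We also have $\sum_{t<T'}\sum_k\min\{\sigma^2,\|\mathrm dy_t^{(k)}\|^2\}\ge\min\{\sigma^2,K\mathcal Q\}$. Lemma B.1 therefore gives

$$\Upsilon\ge\frac{\sigma^2}{8KB}+\frac{T'\beta^2\sigma^2}{8K}+\frac{1-\beta}{12K}\,\mathbb E\min\Big\{\frac{\sigma^2}K,\mathcal Q\Big\}.\tag{18}$$

The middle term, together with (17) and $T\le4T'$, implies

$$\beta^2S_{T'}\le512/\Sigma.\tag{19}$$

By Steps 1 and 2, Lemma B.2 applies to all $n\ge n_1$, for an integer $n_1=O_*(1/\epsilon)$ with $4\le n_1\le T'$. If $1/\beta\le n_1$, it gives $\beta^2S_{T'}\gtrsim1/n_1=\Omega_*(\epsilon)$, contradicting (19). Hence $1/\beta>n_1$, and in particular $\beta\le1/2$.

Now apply the lemma with $n=\min\{T',\lfloor1/\beta\rfloor\}$. It gives $S_{T'}\gtrsim T$ or $S_{T'}\gtrsim1/\beta$. In the second case, (19) yields $S_{T'}^2\gtrsim\beta^{-2}\gtrsim S_{T'}\Sigma$. Thus

$$S_{T'}\gtrsim\min\{T,\Sigma\}=\Omega_*(\epsilon^{-2}).\tag{20}$$

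By (17), $\Upsilon=O_*(\epsilon)$. Since $\chi_2\le6\chi_1$, Eqs. (10) and (18) now give

$$\max_{t\le T'}\mathbb E\|\bar e_t\|^2\le7\Upsilon=O_*(\epsilon),\qquad\mathbb E\min\{\sigma^2/K,\mathcal Q\}=O_*(\epsilon).\tag{21}$$

**Step 4: The stepsizes are not too large.** Let $n=\lceil1/\eta_y\rceil$, so that $n\le T'$ by Steps 1 and 2. By (21) and Markov's inequality, the event $\frac1n\sum_{t<n}|\bar e_{2,t}|\le D/8$ has probability at least $1/2$.

On this event, $\bar y_{2,t}\le7D/8$ for some $t\le n$. Otherwise (13) would give $\bar y_{2,n}\le D-\eta_yn\cdot5D/16<7D/8$, a contradiction. By Cauchy–Schwarz, $\mathcal Q\ge D^2/(64n)$ on this event. Then (21) forces $n=\Omega_*(1/\epsilon)$, so $\eta_y=O_*(\epsilon)$.

Consequently, (16) applies to $n=\lfloor c_1/\epsilon\rfloor$ for a sufficiently small fixed $c_1>0$, and it gives $\eta_x=O_*(\epsilon)$. By (15), $T=\Omega_*(\epsilon^{-3})$, so (20) becomes $S_{T'}\gtrsim\Sigma$. Substituting into (17) and (18), we obtain

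$$T\gtrsim\frac{\kappa^4\sigma^4}{K^2B\epsilon^4},\qquad T\epsilon^3\gtrsim\frac{\kappa^4\sigma^2}{K^2}\,\mathbb E\min\Big\{\frac{\sigma^2}{K\epsilon},\frac{\mathcal Q}\epsilon\Big\}.\tag{22}$$

**Step 5: The trade-off.** Pass to a subsequence on which $\eta_x/\epsilon\to a$, $\eta_y/\epsilon\to b$ and $T\epsilon^3\to\mathcal T$. By the previous steps, all three limits can be taken finite and positive.

Eq. (13) is an Euler scheme with step $\epsilon$ for the system in Lemma B.3. Its coefficients converge, and by (21) its perturbation tends to zero in $L^2$ uniformly over $t\le T'$. Fix $\tau>0$. By the discrete Grönwall inequality, $(\bar x_{1,t},\bar y_t)$ differs from the solution at time $\epsilon t$ by $o(1)$ in $L^2$, uniformly over $t\le\tau/\epsilon$. By (13), the same is true of $\mathrm d\bar y_t/\epsilon$ and $y'(\epsilon t)$. Hence

$$\epsilon\sum_{t<\tau/\epsilon}\mathbb E\bar x_{1,t}^2\to\int_0^\tau x^2,\qquad\frac1\epsilon\sum_{t<\tau/\epsilon}\|\mathrm d\bar y_t\|^2\to\int_0^\tau\|y'\|^2\quad\text{in }L^1.$$

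The cap $\sigma^2/(K\epsilon)$ in (22) tends to infinity. Take limits in (2), (15) and (22), and then let $\tau\to\infty$. Lemma B.3 gives

$$\mathcal T\gtrsim\frac\Delta a+\frac{\kappa^3aG^2}{b^2},\qquad\mathcal T\gtrsim\frac{\kappa^4\sigma^2}{K^2}\big(\kappa aG^2+bD^2\big).$$

Multiplying these bounds and using the AM–GM inequality,

$$\mathcal T^2\gtrsim\frac{\kappa^4\sigma^2}{K^2}\Big[\kappa\Delta G^2+D^2\Big(\Delta\frac ba+\kappa^3G^2\frac ab\Big)\Big]\ge\frac{\kappa^4\sigma^2M^2}{K^2}.$$

Together with the first bound in (22), this gives $T\gtrsim T_*$ along the subsequence. ∎

## C. Convergence Analysis of CE-DSGDAR

### C.1. Useful Lemmas

We now use the assumptions and parameters of Theorem 4.6. Then $\eta_x$, $\eta_y$ and $\sqrt\beta$ are fixed multiples of $\epsilon$, and $T$ is of order $\epsilon^{-3}$. By (7),

$$D\le G,\qquad 2\le\sqrt r\le3\kappa,\qquad \frac{\kappa^3}{r^2}=\frac\Delta{16G^2}\le\frac1{16}.\tag{23}$$

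Let $Q=\|\mathrm dZ\|_T^2$ be the total squared movement. It is finite, since all iterates have finite second moments by induction. The letter $R$ denotes any remainder of size $O_*(\sqrt\epsilon\,(Q+\epsilon))$.

The first lemma resolves the circular dependence between consensus and compression errors by comparing norms of whole sequences, in the spirit of the small-gain analysis of Nedić et al. (2017).

**Lemma C.1.** *Consider (5) with $0<a\le\delta(1-\lambda)/24$. Put*

$$I_1=\|N^\perp\|_T+(\mathbb E|A_0^\perp|^2)^{1/2},\qquad I_2=\|N\|_T+(\mathbb E|A_0-\hat A_0|^2)^{1/2}.$$

*Then $\|A^\perp\|_T=O_*(I_1/a+I_2)$ and $\|\mathrm dA^\perp\|_T=O_*(I_1+aI_2)$, with constants depending only on $\delta$ and $\lambda$.*

*Proof.* Let $s=1-\lambda$, $E_t=\tilde A_{t+1}-\hat A_{t+1}$ and $\Gamma_t=a\hat A_{t+1}(W-I)$. Then

$$A_{t+1}^\perp=(A_t^\perp+N_t^\perp)(I+a(W-I))-aE_t(W-I).$$

The matrix $I+a(W-I)$ has norm at most $1-as$ on $\mathbf 1^\perp$, and $\|W-I\|_2\le2$. So $\theta=\|A^\perp\|_T+\|N^\perp\|_T$ satisfies $\theta\le I_1+(1-as)\theta+2a\|E\|_T$. Therefore

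$$\theta\le\frac{I_1}{as}+\frac2s\|E\|_T,\qquad\|\Gamma\|_T\le2a(\theta+\|E\|_T)\le\frac{2I_1}s+\frac{6a}s\|E\|_T.\tag{24}$$

The compressor input is $E_{t-1}+\Gamma_{t-1}+N_t$ for $t\ge1$, and $A_0-\hat A_0+N_0$ for $t=0$. Assumption 3.1 gives

$$\|E\|_T\le(1-\delta/2)\big(\|E\|_T+\|\Gamma\|_T+I_2\big).$$

Substituting (24) and using $12a/(\delta s)\le1/2$, we get $\|E\|_T\le8I_1/(\delta s)+4I_2/\delta$. Both claims now follow from (24) and $\mathrm dA_t^\perp=N_t^\perp+\Gamma_t$. ∎

**Lemma C.2.** *We have*

$$\|\bar e\|_T^2\le\frac{4Q}{K\beta}+\frac{2\sigma^2}{KB\beta}+\frac{4\beta\sigma^2T}K,\qquad\max_{t\le T}\mathbb E\|\bar e_t\|^2+\|\mathrm dP\|_T^2=O_*(Q+\epsilon),\tag{25}$$

$$\|Z^\perp\|_T^2=O_*(1+Q),\qquad\|\mathrm dZ^\perp\|_T^2=O_*(\epsilon^2(1+Q)).\tag{26}$$

*Proof.* Assumptions 4.1 and 4.2 give $\mathbb E\|m_0^{(k)}\|^2\le2\sigma^2/B$ and $\mathbb E\|m_{t+1}^{(k)}\|^2\le4\mathbb E\|\mathrm dz_t^{(k)}\|^2+4\beta^2\sigma^2$. Hence

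$$\Upsilon:=\frac1K\sum_k\sum_{t=0}^T\mathbb E\|m_t^{(k)}\|^2\le\frac{2\sigma^2}B+4Q+4\beta^2\sigma^2T=O_*(Q+\epsilon).$$

By (10) and orthogonality, $\mathbb E\|\bar e_t\|^2\le\Upsilon$ and

$$K\|\bar e\|_T^2=\frac1K\sum_k\|e^{(k)}\|_T^2\le\frac\Upsilon\beta .$$

Next,

$$\mathrm dp_t^{(k)}=\big[\nabla f^{(k)}(z_{t+1}^{(k)})-\nabla f^{(k)}(z_t^{(k)})\big]-\beta e_t^{(k)}+m_{t+1}^{(k)}.\tag{27}$$

Since $\nabla f^{(k)}$ is $\sqrt2$-Lipschitz, $\|\mathrm dP\|_T\le\sqrt{2Q}+2\sqrt\Upsilon$. This proves (25).

Assumption 4.4 gives $\|\nabla f(z_0)\|\le G+2D$, and so $\mathbb E|P_0|^2=O_*(1)$. Lemma C.1 for the trackers yields

$$\|U^\perp\|_T+\|V^\perp\|_T=O_*(1+\sqrt Q).$$

For $X$, we have $a=\alpha_x\epsilon$, $I_1=\eta_x\|U^\perp\|_T$ and $I_2\le I_1+\sqrt Q$. The matrix $Y$ is analogous. Lemma C.1 then gives (26). ∎

For $0\le t_0<T$, define

$$H_t=\mathbb E\big[\eta_x\|\bar g_t\|^2+\eta_y\|\bar h_t\|^2\big],\qquad Q_x=\sum_{t=t_0}^{T-1}\mathbb E\|\mathrm d\bar x_t\|^2,\qquad Q_y=\sum_{t=t_0}^{T-1}\mathbb E\|\mathrm d\bar y_t\|^2 .$$

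The next lemma adapts the classical fact that speed does not increase along a monotone flow (Brézis, 1973).

**Lemma C.3.** *We have $Q_y\le\kappa Q_x+\frac\kappa2H_{t_0}+R$.*

*Proof.* Let $J(x,y)=(-x,y)$. The function $f^{(k)}+\frac12\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, so its saddle operator is monotone (Rockafellar, 1970). Equivalently,

$$\langle J(z'-z),\nabla f^{(k)}(z')-\nabla f^{(k)}(z)\rangle\le\|x'-x\|^2-\mu\|y'-y\|^2.\tag{28}$$

By (6) and $\eta_x\le\eta_y$,

$$\mathrm dH_t\le2\mathbb E\langle J\mathrm d\bar z_t,\mathrm d\bar p_t\rangle+\eta_y\mathbb E|\mathrm dP_t|^2 .$$

Insert the average of (27). The innovation contributes zero, because $\mathrm d\bar z_t$ is determined before the new samples are drawn. In the gradient difference of worker $k$, replace $\mathrm d\bar z_t$ by $\mathrm dz_t^{(k)}$ and apply (28). On average over $k$, this replacement costs at most $\sqrt2|\mathrm dZ_t^\perp||\mathrm dZ_t|$.

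Since $|\mathrm dX_t|^2\le\|\mathrm d\bar x_t\|^2+|\mathrm dZ_t^\perp||\mathrm dZ_t|$ and $|\mathrm dY_t|^2\ge\|\mathrm d\bar y_t\|^2$, summing from $t_0$ and using $H_T\ge0$ gives

$$2\mu Q_y\le H_{t_0}+2Q_x+6\sqrt Q\,\|\mathrm dZ^\perp\|_T+2\beta\sqrt Q\,\|\bar e\|_T+\eta_y\|\mathrm dP\|_T^2 .$$

By Lemma C.2, the last three terms are $O_*(\epsilon\sqrt Q+\epsilon(Q+\epsilon))$. This is a remainder $R$, because $2\sqrt{\epsilon Q}\le Q+\epsilon$. ∎

**Lemma C.4.** *Put $\Delta_{t_0}=\mathbb EF(\bar x_{t_0})-\inf F$, $q_{t_0}=\sum_{t<t_0}\mathbb E\|\mathrm d\bar z_t\|^2$ and*

$$\mathcal N=\frac{T\epsilon^2}4+\frac{2^{13}\kappa^4\sigma^4}{K^2B\epsilon^2}.$$

*For sufficiently small $\epsilon$,*

$$\eta_x^2\sum_{t=t_0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2+\frac{\Delta}{16\Lambda}Q\le2\eta_x\Delta_{t_0}+\frac\Delta{8G^2}H_{t_0}+\frac\Delta{8\Lambda}q_{t_0}+\eta_x^2\mathcal N+R.\tag{29}$$

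*Proof.* Let $w_t=\bar p_t-\nabla f(\bar z_t)$, so that $\|w_t\|\le\sqrt2|Z_t^\perp|+\|\bar e_t\|$. Strong concavity gives $\|\bar y_t-y^*(\bar x_t)\|\le\kappa\|\nabla_yf(\bar z_t)\|$. Hence $\|\nabla F(\bar x_t)-\bar g_t\|\le\kappa\|\bar h_t\|+2\kappa\|w_t\|$, and

$$\|\nabla F(\bar x_t)-\bar g_t\|^2\le2\kappa^2\|\bar h_t\|^2+32\kappa^2|Z_t^\perp|^2+16\kappa^2\|\bar e_t\|^2 .$$

For $\eta_x\le1/(4\kappa)$, smoothness of $F$ gives

$$F(\bar x_{t+1})\le F(\bar x_t)-\frac{\eta_x}2\|\nabla F(\bar x_t)\|^2-\frac{\eta_x}4\|\bar g_t\|^2+\frac{\eta_x}2\|\nabla F(\bar x_t)-\bar g_t\|^2 .$$

Multiply by $2\eta_x$, take expectations and sum from $t_0$. By (26), the consensus term is a remainder $R$. By (9) and (25),

$$16\kappa^2\eta_x^2\|\bar e\|_T^2\le\frac\Delta{16\Lambda}Q+\eta_x^2\mathcal N .$$

By Lemma C.3 and (23), the terms with $\bar h_t$ contribute

$$\frac{2\kappa^2}{r^2}Q_y\le\frac{Q_x}8+\frac\Delta{16G^2}H_{t_0}+R .$$

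Therefore

$$\eta_x^2\sum_{t=t_0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2+\frac38Q_x\le2\eta_x\Delta_{t_0}+\frac\Delta{16G^2}H_{t_0}+\frac\Delta{16\Lambda}Q+\eta_x^2\mathcal N+R.\tag{30}$$

Lemma C.3 and (26) also give

$$Q=q_{t_0}+Q_x+Q_y+\|\mathrm dZ^\perp\|_T^2\le q_{t_0}+2\kappa Q_x+\frac\kappa2H_{t_0}+R .$$

Multiply this inequality by $\frac\Delta{8\Lambda}$, which is at most $\frac\Delta{8\kappa G^2}\le\frac1{8\kappa}$, and add it to (30). This proves (29). ∎

Taking $t_0=0$ would lose a power of $\kappa$, because $H_0$ can be as large as $r\eta_xD^2$. The last lemma shows that this energy dissipates quickly in the noiseless flow.

**Lemma C.5.** *Let $z(\tau)$ solve $x'=-\nabla_xf/r$, $y'=\nabla_yf$ with $z(0)=z_0$. There is $\tau_0\in[0,\sqrt r/2]$ such that*

$$\|\nabla_xf(z(\tau_0))\|^2+r\|\nabla_yf(z(\tau_0))\|^2\le64G^2,\qquad F(x(\tau_0))-\inf F\le8\Delta,$$

$$r\int_0^{\tau_0}\|z'\|^2\le12\Lambda,\qquad\frac1r\int_0^{\tau_0}\|\nabla F(x)\|^2\le5\Delta .$$

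*Proof.* Put $\tau_1=\sqrt r/2$, $y_\circ=y^*(x_0)$ and $\varrho=\max_{\tau\le\tau_1}\|x(\tau)-x_0\|$. The function $\psi(y)=f(x_0,y_\circ)-f(x_0,y)$ is convex and nonnegative, and $\psi(y_0)\le D^2/2$. On $[0,\tau_1]$ we have $\|y'+\nabla\psi(y)\|\le\varrho$. Hence

$$\tfrac12\big(\|y-y_\circ\|^2\big)'\le-\psi(y)+\varrho\|y-y_\circ\|,\qquad(\psi(y))'\le\tfrac12\big(\varrho^2-\|y'\|^2\big).\tag{31}$$

The first inequality gives $\|y-y_\circ\|\le D+\tau_1\varrho$, and so $\|\nabla_xf\|\le2G+\varrho+\tau_1\varrho$. Integrating $x'$,

$$\varrho\le\frac{\tau_1}r(2G+\varrho+\tau_1\varrho)\le\frac G{\sqrt r}+\frac\varrho2 .$$

Thus $\varrho\le2G/\sqrt r$ and $\tau_1\varrho\le G$. It follows that $\|y-y_\circ\|\le2G$ and $\|\nabla_xf\|\le4G$ on $[0,\tau_1]$.

By (31),

$$\big(\tau\psi(y)+\tfrac12\|y-y_\circ\|^2\big)'\le\tfrac\tau2\big(\varrho^2-\|y'\|^2\big)+2\varrho G .$$

Integration gives

$$\int_0^{\tau_1}\tau\|y'\|^2\,d\tau\le D^2+\tfrac12\tau_1^2\varrho^2+4\tau_1\varrho G\le6G^2 .$$

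Since $\int_0^{\tau_1}\tau\,d\tau=r/8$, some $\tau_0\le\tau_1$ satisfies $r\|y'(\tau_0)\|^2\le48G^2$. This proves the first claim.

The second inequality in (31) gives $\int_0^{\tau_1}\|y'\|^2\le D^2+2G^2/\sqrt r$. Also $\int_0^{\tau_1}\|x'\|^2\le8G^2/r^{3/2}\le2G^2/\sqrt r$. Hence

$$r\int_0^{\tau_1}\|z'\|^2\le rD^2+4\sqrt r\,G^2\le12\Lambda .$$

Finally, on the ball of radius $\varrho$ around $x_0$, we have $\|\nabla F\|\le G+2\kappa\varrho\le7\kappa G/\sqrt r$. By (7) and (23),

$$F(x(\tau_0))-F(x_0)\le\frac{14\kappa G^2}r\le7\Delta,\qquad\frac1r\int_0^{\tau_1}\|\nabla F\|^2\le\frac{49\kappa^2G^2\sqrt r}{2r^2}\le5\Delta .$$

This proves the remaining claims. ∎

### C.2. Proof of Theorem 4.6

First apply (29) with $t_0=0$. We have $\Delta_0\le\Delta$, $q_0=0$, $H_0=O_*(\epsilon)$ and $\mathcal N=O_*(1/\epsilon)$. Hence $Q=O_*(\epsilon)+O_*(\sqrt\epsilon)\,Q$. For small $\epsilon$, this gives

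$$Q=O_*(\epsilon),\qquad R=O_*(\epsilon^{3/2}).$$

Next let $t_0=\lfloor\tau_0/\eta_y\rfloor$, with $\tau_0$ from Lemma C.5. Then $t_0=O_*(1/\epsilon)$, so $t_0<T$ for small $\epsilon$. Since $Z_0^\perp=0$, Lemma C.2 gives, for $t\le t_0$,

$$\mathbb E|Z_t^\perp|^2\le t\,\|\mathrm dZ^\perp\|_T^2=O_*(\epsilon),\qquad\mathbb E\|\bar p_t-\nabla f(\bar z_t)\|^2=O_*(\epsilon).$$

Up to time $t_0$, Eq. (6) is therefore an Euler scheme with step $\eta_y$ for the flow in Lemma C.5, with its vector field perturbed by $O_*(\sqrt\epsilon)$ in $L^2$. This field is $\sqrt2$-Lipschitz and has norm at most $3G$ at $z_0$. The time horizon is at most $\sqrt r/2$. The discrete Grönwall inequality gives

$$\max_{t\le t_0}\mathbb E\|\bar z_t-z(\eta_yt)\|^2=O_*(\epsilon),$$

uniformly over all problems satisfying the assumptions.

Since $\nabla f$ and $\nabla F$ are Lipschitz, the four quantities

$$\frac{H_{t_0}}{\eta_x},\qquad\Delta_{t_0},\qquad\frac{q_{t_0}}{\eta_x},\qquad\eta_x\sum_{t<t_0}\mathbb E\|\nabla F(\bar x_t)\|^2$$

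differ by $O_*(\sqrt\epsilon)$ from the four quantities bounded in Lemma C.5. For small $\epsilon$, they are thus at most $65G^2$, $9\Delta$, $13\Lambda$ and $6\Delta$, respectively.

Apply (29) with this $t_0$. Its right side is at most $28\eta_x\Delta+\eta_x^2\mathcal N$ for small $\epsilon$. Adding the first $t_0$ iterations, we obtain

$$\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{34\Delta}{\eta_x}+\frac{2^{13}\kappa^4\sigma^4}{K^2B\epsilon^2}+\frac{T\epsilon^2}4 .$$

By (9) and $\Delta\Lambda\le4M^2$,

$$\frac\Delta{\eta_x}=\frac{512\kappa^2\sigma\sqrt{\Delta\Lambda}}{K\epsilon}\le\frac{1024\kappa^2\sigma M}{K\epsilon}.$$

The first two terms of the previous bound therefore sum to at most $34\cdot1024\,T_*\epsilon^2$. For $T=\lceil2^{16}T_*\rceil$, this is at most $\frac34T\epsilon^2$, which proves (2). ∎
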